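\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\FDD}{\overset{f.d.d.}{\longrightarrow}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ep}{\epsilon}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cP}{\mathcal{P}}

\title{Multivariate limits of multilinear polynomial-form processes\\ with long memory and heavy-tailed noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Several processes of the form
\[X(n)=\sum_{1\le i_1<\dots<i_k}a_{i_1}\cdots a_{i_k}\ep_{n-i_1}\cdots\ep_{n-i_k}\]
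are driven by one centered i.i.d.\ noise. Bai and Taqqu found the joint limit of their partial sums when the noise has finite variance. We extend their theorem, for finite-dimensional distributions, to noise attracted to an $\alpha$-stable law, $1<\alpha\le2$, provided that $\alpha=2$ or $\E|\ep_0|^\alpha=\infty$. For $a_i\sim i^{d-1}$ the memory threshold is $d=(1-1/\alpha)(1-1/k)$. Long-memory components converge to multiple integrals of the limiting noise. Short-memory components of order $k\ge2$ converge to stable L\'evy motions independent of that noise, and the proviso above is necessary for this independence. Under normal attraction we also include components of order $k\ge2$ on the threshold. They give further independent stable motions, with normalization of order $(N\log^kN)^{1/\alpha}$ if $\alpha<2$. When $\alpha=2$, the convergence is functional with no additional moment assumption.
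\end{abstract}

\noindent\textbf{2020 AMS Classification:} 60F05, 60G18, 60G52

\section{Introduction}
A moving average $\sum_{i\ge1}a_i\ep_{n-i}$ of centered i.i.d.\ variables has two basic kinds of scaling limit. Suppose that the noise is attracted to an $\alpha$-stable law, $1<\alpha\le2$. Summable coefficients lead to a stable L\'evy motion, which is Brownian motion if $\alpha=2$. Coefficients $a_i=i^{d-1}L(i)$, with $0<d<1-1/\alpha$ and $L$ slowly varying, lead to linear fractional stable motion \cite{As}. One speaks of \emph{short-range dependence} (SRD) and \emph{long-range dependence} (LRD), respectively.

The nonlinear counterpart of order $k$ is the \emph{multilinear polynomial-form process}
\begin{equation}\label{eq:X}
X(n)=\sum_{1\le i_1<\dots<i_k<\infty}a_{i_1}\cdots a_{i_k}\ep_{n-i_1}\cdots\ep_{n-i_k}.
\end{equation}
Take $J$ such processes $X_j$, with orders $k_j$, filters $\{a_{i,j}\}$ and a common noise, and put
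\begin{equation}\label{eq:Y}
Y_{j,N}(t)=\frac1{A_j(N)}\sum_{n=1}^{[Nt]}X_j(n),\qquad \mathbf Y_N=(Y_{1,N},\dots,Y_{J,N}).
\end{equation}
Bai and Taqqu \cite{BT13} determined the limit of $\mathbf Y_N$ under finite variance. The LRD components become Hermite processes built on the Brownian limit of the noise. The nonlinear SRD components become Brownian motions independent of it. They extended this to more general kernels in \cite{BT14}, and treated a single process on the boundary between SRD and LRD in \cite{BT16}, assuming three moments.

Does this picture survive when the variance is infinite? The independence in \cite{BT13,BT14} comes from the orthogonality of chaoses of different orders, which is then unavailable. For noise attracted to an $\alpha$-stable law, $1<\alpha\le2$, we obtain the following answer.
\begin{enumerate}[(a)]
\item The threshold moves to $d=(1-1/\alpha)(1-1/k)$. The joint limit theorem for SRD and LRD components, including its independence statement, holds \emph{if and only if} $\alpha=2$ or $\E|\ep_0|^\alpha=\infty$. The noise may be skewed and its tail may contain a slowly varying factor.
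\item Under normal attraction, components of order $k\ge2$ with $a_i\sim i^{d-1}$ exactly on the threshold can be added. Each order contributes a new independent stable motion. For $\alpha<2$ its normalization has order $(N\log^kN)^{1/\alpha}$, whereas for $\alpha=2$ it has order $(N\log N)^{1/2}$ for every $k$.
\item For $\alpha=2$ these limits hold in $D[0,1]^J$. None of the four extra conditions used for this purpose in \cite{BT13} is needed.
\end{enumerate}

The closest infinite-variance results known to us are the following. Davis and Resnick \cite{DR86} showed that sums of the products $\ep_i\ep_{i-s}$ have independent stable limits when $\E|\ep_0|^\alpha=\infty$, and found dependent limits for a class of laws with finite $\alpha$-th moment \cite{DR85}. The condition in (a) comes from their work. Kokoszka and Taqqu \cite{KT} studied quadratic forms in heavy-tailed long-memory sequences, and Kifer and Varadhan \cite{KV} studied sums of a fixed polynomial in finitely many heavy-tailed variables. Self-similar multiple integrals of non-Gaussian noise go back to Surgailis \cite{Su}. Gomez \cite{Go} proves convergence of heavy-tailed polynomial chaos on bounded domains, and our pure LRD case is a routine variant of such results. Bai and Wang \cite{BW} found three regimes for the extremes of a different multiple-stable model. The contribution here is the SRD range up to the threshold for every order, which includes non-summable filters, the critical stable limit, and the joint law of the three regimes.

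Section \ref{sec:pre} gives the assumptions and the basic estimates. Section \ref{sec:res} states the results, first for pure vectors and then for mixed ones; the main result is Theorem \ref{Thm:mixed}. Section \ref{sec:proof} contains the proofs.

\section{Preliminaries}\label{sec:pre}
Write $\ep$ for a copy of $\ep_0$. Throughout the paper we assume:
\begin{enumerate}[(A)]
\item $\E\ep=0$, $\ep\not\equiv0$, and one of the following holds. Either $1<\alpha<2$, $\PP(|\ep|>x)$ is regularly varying with index $-\alpha$, and $[\PP(\ep>x)-\PP(\ep<-x)]/\PP(|\ep|>x)\to\beta$. Or $\alpha=2$ and $\E[\ep^2;|\ep|\le x]$ is slowly varying, in which case we set $\beta=0$.
\end{enumerate}
Two further conditions are imposed only where stated:
\begin{enumerate}[(A)]\setcounter{enumi}{1}
\item $\alpha=2$, or $\E|\ep|^\alpha=\infty$.
\item $\alpha=2$ and $\E\ep^2=1$, or $\alpha<2$ and $\PP(|\ep|>x)\sim x^{-\alpha}$.
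\end{enumerate}
Condition (C) is normal attraction with a choice of scale, and it implies (B).

The role of the square is played by the convex function $\phi$ with $\phi(x)=x^2$ for $|x|\le1$ and $\phi(x)=2|x|-1$ otherwise. The function $\phi(\sqrt{\,\cdot\,})$ is concave, and $\phi(\lambda x)\le(\lambda\vee\lambda^2)\phi(x)$ for $\lambda\ge0$. Define $\Phi_k$ and $b_k=b_k(N)>0$ by
\[
\Phi_k(u)=\E\phi(u\ep_1\cdots\ep_k),\qquad N\Phi_k(1/b_k)=1,
\]
and write $\Phi=\Phi_1$. By the classical theory \cite{BGT,Fe}, $\Phi$ is regularly varying at $0$ with index $\alpha$. If $\alpha<2$, then $\Phi(u)\sim c_\alpha\PP(|u\ep|>1)$ with $c_\alpha=2/((2-\alpha)(\alpha-1))$. In all cases,
\begin{equation}\label{eq:chi}
\chi(u):=1-\E e^{\mathrm iu\ep}=\Phi(u)\big(\psi_\beta(\sgn u)+o(1)\big),\qquad u\to0,
\end{equation}
where
\[
\psi_\beta(\theta)=\tfrac12\Gamma(3-\alpha)\,|\cos\tfrac{\pi\alpha}2|\;|\theta|^\alpha\big(1-\mathrm i\beta\sgn(\theta)\tan\tfrac{\pi\alpha}2\big).
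\]
A \emph{stable motion with skewness} $\beta'$ is a L\'evy process with characteristic function $e^{-t\psi_{\beta'}(\theta)}$ at time $t$. For $\alpha=2$ it is standard Brownian motion. By \eqref{eq:chi}, $W_N(t)=b_1^{-1}\sum_{i=1}^{[Nt]}\ep_i$ converges in finite-dimensional distributions (written $\FDD$) to a stable motion $\Lambda$ with skewness $\beta$. We extend both to negative times and write $W_N(\Delta)$, $\Lambda(\Delta)$ for their increments over an interval $\Delta$.

\begin{Pro}\label{Pro:prod}
Suppose that $\E|\ep|^\alpha=\infty$. Let $k\ge2$ and $y=\ep_1\cdots\ep_{k-1}$. Then $\Phi_k$ is regularly varying at $0$ with index $\alpha$, and for each $\delta>0$, as $u\downarrow0$,
\[
\Phi_{k-1}(u)+\E[\Phi(uy);|uy|>\delta]=o(\Phi_k(u)),\qquad \beta\,\E[\sgn(y)\Phi(uy)]=(\beta^k+o(1))\Phi_k(u).
\]
In particular $b_{k-1}=o(b_k)$.
\end{Pro}
\begin{proof}
Assume inductively that $\Phi_{k-1}$ is regularly varying. Since $\Phi_k(u)=\E\Phi_{k-1}(u\ep)$, Fatou's lemma gives $\liminf\Phi_k/\Phi_{k-1}\ge\E|\ep|^\alpha=\infty$. For $|x|>\delta$ we have $\Phi(x)\le C_\delta\phi(x)$, so $\E[\Phi(uy);|uy|>\delta]\le C_\delta\Phi_{k-1}(u)$. Thus only the event $|uy|\le\delta$ matters in $\Phi_k(\lambda u)=\E\Phi(\lambda uy)$, and $\Phi_k$ inherits regular variation from $\Phi$.

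The claim on signs is trivial if $\alpha=2$. If $\alpha<2$, integration by parts and the tail balance give a constant $K_\delta$ such that
\[|\E[(\sgn\ep-\beta)F(|\ep|)]|\le\delta\,\E F(|\ep|)+2F(K_\delta)\]
for every continuous nondecreasing $F$ with $F(0)=0$. Apply this conditionally on the other factors of $y$. Replacing one $\sgn\ep_l$ by $\beta$ then costs at most $\delta\Phi_k(u)+2\Phi_{k-1}(K_\delta u)$. Replace all $k-1$ signs in turn.
\end{proof}

If $\E\ep^2<\infty$, then $\Phi_k(u)\sim(\E\ep^2)^ku^2$. So under (B), or if $k=1$, we have for $1<p<\alpha<q$ and large $N$
\begin{equation}\label{eq:potter}
N\Phi_k(x/b_k)\le C(|x|^p+|x|^q),\qquad x\in\mathbb R.
\end{equation}
For $|x|\le b_k$ this is Potter's bound \cite[Theorem 1.5.6]{BGT}. For $|x|>b_k$ use $\Phi_k(u)\le C|u|$ and $N=O(b_k^q)$. Under (C) with $\alpha<2$, one has $\PP(|\ep_1\cdots\ep_k|^\alpha>x)\sim x^{-1}\log^{k-1}x/(k-1)!$ (see \cite{JM}), and hence
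\begin{equation}\label{eq:pareto}
\Phi_k(u)\le C|u|^\alpha\big(1+\log_+(1/|u|)\big)^{k-1},\qquad b_k^\alpha\sim \frac{c_\alpha N\log^{k-1}N}{(k-1)!}.
\end{equation}

\begin{Def}\label{Def}
Let $d_k^*=(1-1/\alpha)(1-1/k)$. The process \eqref{eq:X} is
\begin{enumerate}[(a)]
\item \emph{SRD} if $\sum_i|a_i|^r<\infty$ for some $0<r<1/(1-d_k^*)$;
\item \emph{critical} if $k\ge2$ and $a_i\sim i^{d_k^*-1}$;
\item \emph{LRD} if $a_i=i^{d-1}L(i)$ with $d_k^*<d<1-1/\alpha$ and $L$ slowly varying.
\end{enumerate}
\end{Def}
Case (a) holds if $|a_i|\le ci^{d-1}$ with $d<d_k^*$. For $\alpha=2$ the definition therefore covers that of \cite{BT13}. We set $a_i=0$ for $i\le0$. In all three cases $a\in\ell^p$ for some $1<p<\alpha$. A multilinear form with kernel in such an $\ell^p$ converges in $L^p$, by $k$ applications of the von Bahr--Esseen inequality for martingales. All discrete kernels below are of this kind, and it suffices to prove inequalities for finitely supported ones.

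\begin{Pro}\label{Pro:max}
Let $\E f_l(\ep)=0$ and $|f_l(x)|\le C(1+|x|)$, and put $Q(h)=\sum_{i_1<\dots<i_k}h(\bi)\prod_lf_l(\ep_{i_l})$. For kernels $h_1,\dots,h_M$ and $\bar h=\sum_n|h_n|$,
\begin{equation}\label{eq:max}
\E\phi\Big(\max_{n\le M}|Q(h_1+\dots+h_n)|\Big)\le C_k\sum_{\bi}\E\phi\big(\bar h(\bi)f_1(\ep_1)\cdots f_k(\ep_k)\big).
\end{equation}
If $f_l(x)=x$, the right side is $C_k\sum_\bi\Phi_k(\bar h(\bi))$. If the $f_l$ are bounded, then also $\E Q(h)^4\le C\|h\|_2^4$.
\end{Pro}
\begin{proof}
The decoupling inequality \cite[Theorem 3.1.1]{PG} states that $\E F(\|Q(h)\|)\le\E F(C_k\|Q^{\rm dec}(h)\|)$ for vector-valued $h$ and convex nondecreasing $F$. Here $Q^{\rm dec}$ uses an independent copy $\ep^{(l)}$ of the noise in the $l$-th factor. After decoupling, we symmetrize each copy by independent random signs, at the cost of a factor $2^k$.

Condition on the noise and put $\xi_\bi=\prod_lf_l(\ep^{(l)}_{i_l})$. By Bonami's inequality, the increment over an interval $T$ of indices $n$ has conditional fourth moment at most $9^k\sigma(T)^2$, where
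\[\sigma(T)=\sum_\bi\Big(\sum_{n\in T}|h_n(\bi)|\Big)^2\xi_\bi^2.\]
This proves the last assertion. The function $\sigma$ is superadditive. By M\'oricz's inequality \cite[Theorem 1]{Mo}, the conditional fourth moment of the maximum is then at most $C\sigma([1,M])^2$. Concavity of $\phi(\sqrt{\,\cdot\,})$ bounds the conditional mean of $\phi(\max)$ by $C\phi(\sigma([1,M])^{1/2})\le C\sum_\bi\phi(\bar h(\bi)\xi_\bi)$.
\end{proof}

The threshold $d_k^*$ enters through a multilinear form of Young's inequality.

\begin{Pro}\label{Pro:young}
Let $q>1$, $1\le r_l\le q$ and $\sum_{l=1}^k(1/r_l-1/q)=1-1/q$. For sequences $a^{(l)}$ put $P=\prod_l\|a^{(l)}\|_{r_l}$. Then
\[
\sum_{\bi\in\mathbb Z^k}\Big(\sum_{n=1}^N\prod_{l=1}^k|a^{(l)}_{n-i_l}|\Big)^q\le NP^q,\qquad
\sum_{\bs\in\mathbb Z^{k-1}}\Big(\sum_n|a^{(k)}_n|\prod_{l<k}|a^{(l)}_{n+s_l}|\Big)^q\le P^q.
\]
\end{Pro}
\begin{proof}
Write $|a^{(l)}|=|a^{(l)}|^{r_l/q}|a^{(l)}|^{1-r_l/q}$ and apply H\"older's inequality with exponents $q$ and $(1/r_l-1/q)^{-1}$. The $q$-th power of the first inner sum is at most $\prod_l\|a^{(l)}\|_{r_l}^{q-r_l}\sum_n\prod_l|a^{(l)}_{n-i_l}|^{r_l}$. Sum over $\bi$. The second bound is obtained in the same way.
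\end{proof}
If the $r_l$ are equal, their value $r(q)$ satisfies $1/r(q)=1/q+(1-1/q)/k$. Thus $r(\alpha)=1/(1-d_k^*)$.

We finally construct the multiple integrals. Fix $1<p<\alpha$. Fix $q\in(\alpha,2]$ if $\alpha<2$, and $q=2$ if $\alpha=2$. Fix $\gamma>q/p-1$. For $f$ supported on $\{x_1<\dots<x_k\}$ put
\[
\|f\|_*^q=\int|f(\bx)|^q\prod_l(1+|x_l|)^\gamma\,d\bx,\qquad I_N(f)=b_1^{-k}\sum_{i_1<\dots<i_k}f^N(\bi)\ep_{i_1}\cdots\ep_{i_k},
\]
where $f^N(\bi)$ is the average of $f$ over $\prod_l((i_l-1)/N,i_l/N]$. The next bound is a weighted version of the $L^p$--$L^q$ estimates used in \cite{Go}.

\begin{Pro}\label{Pro:int}
For large $N$, $\|I_N(f)\|_{L^p}\le C\|f\|_*$, with $C$ independent of $N$ and $f$.
\end{Pro}
\begin{proof}
Split $\zeta_i=\ep_i/b_1$ into the centered versions $\zeta_i'$ of $\zeta_i1_{|\zeta_i|\le1}$ and $\zeta_i''$ of $\zeta_i1_{|\zeta_i|>1}$. Then $N\E|\zeta_i'|^q+N\E|\zeta_i''|^p\le C$. This follows from $\PP(|\zeta_i|>x)\le\Phi(1/(xb_1))$ and \eqref{eq:potter} with exponents closer to $\alpha$; for the first term with $q=2$, it follows from the definition of $b_1$.

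An $L^q$ space has type $q$ and type $p$. So for vectors $x_i$ in such a space,
\begin{align*}
\Big(\E\Big\|\sum_ix_i\zeta_i\Big\|^p\Big)^{1/p}&\le C\Big(\frac1N\sum_i\|x_i\|^q\Big)^{1/q}+C\Big(\frac1N\sum_i\|x_i\|^p\Big)^{1/p}\\
&\le C\Big(\frac1N\sum_i(1+|i|/N)^\gamma\|x_i\|^q\Big)^{1/q}.
\end{align*}
The last step is H\"older's inequality, using $\gamma p/(q-p)>1$. The final expression is again an $L^q$ norm. We may therefore decouple and apply this bound to the $k$ copies of the noise in turn. Jensen's inequality on each cube finishes the proof.
\end{proof}

Call $f$ \emph{elementary} if it is a linear combination of indicators of boxes $\Delta_1\times\dots\times\Delta_k$ with bounded intervals $\Delta_1<\dots<\Delta_k$. Let $I(f)$ be the same combination of the products $\prod_l\Lambda(\Delta_l)$. Rounding the endpoints and using Proposition \ref{Pro:int}, we see that $I_N(f)$ is the same combination of the $\prod_lW_N(\Delta_l)$, up to $o_{\PP}(1)$. Fatou's lemma now gives $\|I(f)\|_{L^p}\le C\|f\|_*$. Elementary functions are dense, so $I$ extends to all $f$ with $\|f\|_*<\infty$. This is the multiple integral with respect to $\Lambda$.

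\section{Multivariate convergence results}\label{sec:res}
Besides $\Lambda$, take a stable motion $\Lambda_\bs$ with skewness $\beta^{|\bs|+1}$ for each nonempty finite set $\bs$ of positive integers, and a stable motion $\Lambda_k^*$ with skewness $\beta^k$ for each $k\ge2$. \emph{All these motions are independent.} Put $\Lambda_\emptyset=\Lambda$.

\begin{Thm}\label{Thm:SRD}\textbf{Pure SRD case.}
Assume (A) and (B). Let every $X_j$ be SRD, and take $A_j(N)=b_{k_j}(N)$. Then $\mathbf Y_N\FDD(B_1,\dots,B_J)$, where
\[
B_j(t)=\sum_{|\bs|=k_j-1}g_j(\bs)\Lambda_\bs(t),\qquad g_j(\bs)=\sum_{n\ge1}a_{n,j}\prod_{s\in\bs}a_{n+s,j},\qquad \sum_\bs|g_j(\bs)|^\alpha<\infty.
\]
\end{Thm}
\begin{Rem}
If $k_j=1$, then $B_j=(\sum_na_{n,j})\Lambda$. Limits of different orders are independent. For equal orders and $\alpha=2$, $B_j$ and $B_l$ are independent exactly when $\sum_\bs g_j(\bs)g_l(\bs)=0$. For $\alpha<2$ the L\'evy measure must lie on the axes, so the criterion becomes $g_j(\bs)g_l(\bs)=0$ for every $\bs$.
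\end{Rem}

For the critical case, let $d=d_k^*$ and define
\[
G(x_1,\dots,x_{k-1})=\int_0^\infty y^{d-1}\prod_{l=1}^{k-1}(y+x_l)^{d-1}dy,\qquad
\Gamma_k=\int_{0<x_1<\dots<x_{k-2}<1}G(x_1,\dots,x_{k-2},1)^\alpha\,d\bx,
\]
with $\Gamma_2=G(1)^\alpha$. These constants are finite by \eqref{eq:G} below.

\begin{Thm}\label{Thm:crit}\textbf{Pure critical case.}
Assume (A) and (C). Let every $X_j$ be critical. For a component of order $k$ take
\begin{equation}\label{eq:Acrit}
A(N)=\Big(\frac{c_\alpha\Gamma_k}{k!}\,N\log^kN\Big)^{1/\alpha}\ \text{ if }\alpha<2,\qquad A(N)=(\Gamma_kN\log N)^{1/2}\ \text{ if }\alpha=2.
\end{equation}
Then $\mathbf Y_N\FDD(\Lambda^*_{k_1},\dots,\Lambda^*_{k_J})$.
\end{Thm}

\begin{Thm}\label{Thm:LRD}\textbf{Pure LRD case.}
Assume (A). Let every $X_j$ be LRD, with parameter $d_j$, and take $A_j(N)=N(a_{N,j}b_1(N))^{k_j}$. Then $\mathbf Y_N\FDD(Z_{k_1,d_1},\dots,Z_{k_J,d_J})$, where
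\[
Z_{k,d}(t)=I(f_t),\qquad f_t(\bx)=1_{\{x_1<\dots<x_k\}}\int_0^t\prod_{l=1}^k(u-x_l)_+^{d-1}du.
\]
The variable $Z_{k,d}(t)$ is non-degenerate for $t>0$.
\end{Thm}

The three kinds of components can be combined.

\begin{Thm}\label{Thm:mixed}\textbf{Mixed case.}
Assume (A) and (B). Let each $X_j$ be SRD, critical or LRD, and assume (C) if some $X_j$ is critical. Normalize each component as above. Then
\[
(W_N,\mathbf Y_N)\FDD(\Lambda,Y_1,\dots,Y_J),\qquad
Y_j=\begin{cases}B_j&\text{if $X_j$ is SRD,}\\ \Lambda^*_{k_j}&\text{if $X_j$ is critical,}\\ Z_{k_j,d_j}&\text{if $X_j$ is LRD.}\end{cases}
\]
In particular, the following groups are mutually independent:
\begin{enumerate}[(i)]
\item $\Lambda$, together with the SRD limits of order one and all the LRD limits;
\item for each $k\ge2$, the SRD limits of order $k$;
\item for each $k\ge2$, the critical limits of order $k$.
\end{enumerate}
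\end{Thm}

\begin{Rem}
If $\E\ep^2=1$, then $b_k\sim\sqrt N$ and $Z_{k,d}$ is a multiple of the Hermite process. With no critical component, one recovers the main theorem of \cite{BT13} up to normalizing constants.
\end{Rem}

\begin{Rem}
Here is a heuristic reading of \eqref{eq:Acrit} for $\alpha<2$. The coefficient of $\ep_i$ in the partial sum is a sum of contributions from all scales of lags. The contribution of scale $R$ takes about $N/R$ independent values, so its empirical $\alpha$-th moment is proportional to $\log^{k-1}(N/R)/(k-1)!$. Integrating against $dR/R$ gives $\log^kN/k!$.
\end{Rem}

Condition (B) cannot be relaxed for any noise satisfying (A).

\begin{Thm}\label{Thm:nec}\textbf{Necessity of the moment condition.}
Assume (A), with $\alpha<2$ and $\E|\ep|^\alpha<\infty$. Let $S_{1,N}$ and $S_{2,N}$ be the sums of $N$ terms of the SRD processes $\ep_{n-1}$ and $\ep_{n-1}\ep_{n-2}$. Then
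\[
\limsup_{N\to\infty}\ \sup_{x>0}\big|\PP(|S_{1,N}|>x,|S_{2,N}|>x)-\PP(|S_{1,N}|>x)\PP(|S_{2,N}|>x)\big|>0.
\]
Hence no choice of $A_1(N),A_2(N)$ yields a limit with independent non-degenerate stable components.
\end{Thm}

\begin{Thm}\label{Thm:weak}\textbf{Weak convergence in $D[0,1]^J$.}
The convergence of $\mathbf Y_N$ holds weakly in $D[0,1]^J$, with a continuous limit, in Theorem \ref{Thm:LRD} for every $1<\alpha\le2$, and in Theorem \ref{Thm:mixed} when $\alpha=2$.
\end{Thm}
For $\alpha<2$ we make no path-space claim about SRD or critical components. Convergence in the $J_1$ topology already fails for linear filters with two nonzero coefficients \cite{AT}.

\section{Proofs for the multivariate convergence results}\label{sec:proof}
We drop the index $j$ when treating one component. Sums and maxima over $i\le Nt$ start at $i=1$.

\subsection{Pure SRD case}
We factor the most recent innovation out of each monomial and study what multiplies it. An \emph{array} is a family $v_i=v_{N,i}=F_N(\ep_{i-1},\ep_{i-2},\dots)$. Call it \emph{regular with parameters} $(\mu,\beta')$ if, for every $t>0$, in probability,
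\[
\max_{i\le Nt}|v_i|\to0,\qquad\sum_{i\le Nt}\Phi(v_i)\to\mu t,\qquad\beta\sum_{i\le Nt}\sgn(v_i)\Phi(v_i)\to\mu\beta't.
\]
Call two arrays \emph{separated} if, for every $t>0$, in probability,
\[
\sum_{i\le Nt}\Phi(|v_i|\wedge|v_i'|)\to0\quad\text{when }\E\ep^2=\infty,\qquad\sum_{i\le Nt}v_iv_i'\to0\quad\text{when }\E\ep^2<\infty.
\]

\begin{Lem}\label{Lem:mart}
Let $v^1,\dots,v^n$ be pairwise separated and regular with parameters $(\mu_c,\beta_c)$. Then the processes $M_N^c(t)=\sum_{i\le Nt}v^c_i\ep_i$ converge jointly, in finite-dimensional distributions, to $\mu_c^{1/\alpha}L_c$, where the $L_c$ are independent stable motions with skewness $\beta_c$.
\end{Lem}
\begin{proof}
Fix $0=t_0<\dots<t_r$ and reals $\theta_{c,l}$. Put $V_i=\sum_c\theta_{c,l}v_i^c$ for $Nt_{l-1}<i\le Nt_l$. We claim that, in probability,
\begin{equation}\label{eq:exponent}
\sum_i\chi(V_i)\to\Psi:=\sum_{c,l}(t_l-t_{l-1})\mu_c\psi_{\beta_c}(\theta_{c,l}).
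\end{equation}
If $\E\ep^2<\infty$, use $2\chi(u)\sim\Phi(u)\sim u^2\E\ep^2$ and expand the square. Otherwise, note that for each $\eta>0$ and all sufficiently small $u_1,\dots,u_n$,
\[
\Big|\chi\Big(\sum_cu_c\Big)-\sum_c\chi(u_c)\Big|\le\eta\sum_c\Phi(u_c)+C_\eta\sum_{c\ne c'}\Phi(|u_c|\wedge|u_{c'}|).
\]
Indeed, if the second largest $|u_c|$ is a small enough fraction of the largest, the first term suffices by \eqref{eq:chi}. If not, the second term dominates every term on the left. Regularity, separation and \eqref{eq:chi} now give \eqref{eq:exponent}.

We conclude by the principle of conditioning \cite{Ja}, whose short proof we recall. Since $\sum_i|\chi(V_i)|^2\to0$, the final value of $\Pi_m=\prod_{i\le m}(1-\chi(V_i))$ tends to $e^{-\Psi}$. The sequence $\Pi_m$ is predictable, with nonincreasing modulus. Reset $V_i$ to $0$ from the first $i$ with $|\Pi_i|<|e^{-\Psi}|/2$ onward. This affects an event of vanishing probability. Then $\exp(\mathrm i\sum_{i\le m}V_i\ep_i)/\Pi_m$ is a uniformly bounded martingale with mean one. Therefore $\E\exp(\mathrm i\sum_iV_i\ep_i)\to e^{-\Psi}$.
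\end{proof}

\begin{Lem}\label{Lem:mono}
Under (B), the arrays $v^\bs_i=b_{|\bs|+1}^{-1}\prod_{s\in\bs}\ep_{i-s}$, including $v^\emptyset_i=1/b_1$, are regular with parameters $(1,\beta^{|\bs|+1})$ and pairwise separated.
\end{Lem}
\begin{proof}
If $\E\ep^2<\infty$, this follows from the ergodic theorem and the orthogonality of distinct monomials. Otherwise $\E|\ep|^\alpha=\infty$, and Proposition \ref{Pro:prod} applies. Regularity of $v^\emptyset$ is clear, so let $k=|\bs|+1\ge2$ and $v=v^\bs$.

We have $N\PP(|v_i|>\delta)\le C_\delta N\Phi_{k-1}(1/b_k)\to0$, which handles the maximum. The two sums have the required means in the limit. Choose $\delta_N\to0$ so slowly that $N\E[\Phi(v_i);|v_i|>\delta_N]\to0$. The sums restricted to $|v_i|\le\delta_N$ have variance $O(\Phi(\delta_N))$, since the range of dependence is fixed. This proves regularity.

Let $\bs'\ne\bs$ with $k'=|\bs'|+1\le k$. Let $w$ and $w'$ be the products of the $\ep_{i-s}$ over $\bs\setminus\bs'$ and $\bs'\setminus\bs$, and put $e_N=N\E\Phi(|v_i^\bs|\wedge|v_i^{\bs'}|)$. If $\bs'\not\subset\bs$, then $|\bs\cap\bs'|+1<k'$ and $\E(|w|\wedge|w'|)^2\le\E|w|\,\E|w'|<\infty$. Hence
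\[e_N\le CN\Phi_{|\bs\cap\bs'|+1}(1/b_{k'})\to0.\]
If $\bs'\subset\bs$, then $k'<k$, and convexity gives $e_N\le\E[1\wedge(|w|b_{k'}/b_k)]\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:SRD}]
Let $Y_N^K$ and $g^K$ correspond to the filter $a^K=a1_{[1,K]}$, with the normalization unchanged. Choose $1<p<\alpha<q$ with $a\in\ell^{r(p)}\subset\ell^{r(q)}$. Put
\[\bar h(\bi)=\sum_{n\le NT}\Big|\prod_la_{n-i_l}-\prod_la^K_{n-i_l}\Big|.\]
Telescoping the difference and using Proposition \ref{Pro:young} gives $\|\bar h\|_p^p+\|\bar h\|_q^q\le\delta_KN$ with $\delta_K\to0$. By \eqref{eq:max} and \eqref{eq:potter},
\begin{equation}\label{eq:trunc}
\lim_{K\to\infty}\limsup_{N\to\infty}\E\phi\Big(\sup_{t\le T}|Y_N(t)-Y_N^K(t)|\Big)=0.
\end{equation}
The second bound of Proposition \ref{Pro:young} likewise gives $g\in\ell^\alpha$ and $\|g-g^K\|_\alpha\to0$. Grouping equal monomials, we get
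\begin{equation}\label{eq:finite}
Y_N^K(t)=\sum_\bs g^K(\bs)M_N^\bs(t)+R_N(t).
\end{equation}
Here the sum is finite, and $R_N(t)$ is a combination, with bounded coefficients, of the terms $v_i^\bs\ep_i$ with $i$ within $K$ of $0$ or of $[Nt]$. Thus $R_N(t)\to0$ in probability. Apply Lemmas \ref{Lem:mart} and \ref{Lem:mono} to all components at once, and let $K\to\infty$.
\end{proof}

\subsection{Pure critical case}
Assume (C). Put $m=k-1$, $d=d_k^*$ and $\nu=(1-1/\alpha)/k$, so that $1-d=1/\alpha+\nu$. We identify a set $\bs$ with the tuple $s_1<\dots<s_m$.

The function $G$ is homogeneous of degree $-m/\alpha$. For $0<x_1\le\dots\le x_m$,
\begin{equation}\label{eq:G}
G(\bx)\le CD(\bx),\qquad D(\bx)=(x_1/x_m)^{\nu/2}(x_1\cdots x_m)^{-1/\alpha}.
\end{equation}
For $m=1$ this is homogeneity. For $m\ge2$, bound $(y+x_1)^{d-1}$ by $x_1^{\nu/2-1/\alpha}y^{-3\nu/2}$, and $(y+x_l)^{d-1}$ by $x_l^{-1/\alpha}y^{-\nu}$ for $1<l<m$. What remains is $\int_0^\infty y^{\nu/2-1}(y+x_m)^{d-1}dy=Cx_m^{-\nu/2-1/\alpha}$. Note that $\sum_{s_m\le N}D(\bs)^\alpha=O(\log N)$.

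The function $\tilde G(\mathbf z)=G(e^{z_1},\dots,e^{z_m})e^{(z_1+\dots+z_m)/\alpha}$ is positive, continuous and invariant under shifts along $(1,\dots,1)$. We discretize it with mesh $\tau\in(0,1/4)$. Let $I_p=\mathbb Z\cap(e^{\tau p},e^{\tau(p+1)}]$, and put
\begin{gather*}
\cP=\{\bp\in\mathbb Z^m:\ p_{l+1}\ge p_l+2,\ p_m-p_1\le\tau^{-2}\},\qquad \cP_N=\{\bp\in\cP:\ N^\tau\le e^{\tau p_m}\le N^{1-\tau}\},\\
w(\bp)=\tau^{m/\alpha}\tilde G(\tau\bp),\qquad U_{p,i}=|I_p|^{-1/\alpha}\sum_{s\in I_p}\ep_{i-s},\qquad y_{\bp,i}=\prod_{l=1}^mU_{p_l,i}.
\end{gather*}
For fixed $\tau$, the set $\cP_N$ has $O(\log N)$ elements and $w$ is bounded on it. By \eqref{eq:G}, the Riemann sums $\Gamma_{k,\tau}=\tau^{-1}\sum_{\bp\in\cP,\,p_m=0}w(\bp)^\alpha$ tend to $\Gamma_k$ as $\tau\to0$. For continuous $F$,
\begin{equation}\label{eq:riemann}
\frac1{\log N}\sum_{\bp\in\cP_N}w(\bp)^\alpha F\Big(\frac{\tau p_m}{\log N}\Big)\to\Gamma_{k,\tau}\int_\tau^{1-\tau}F(\lambda)\,d\lambda .
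\end{equation}
Define
\[
v_i^{k,\tau}=\frac1{A(N)}\sum_{\bp\in\cP_N}w(\bp)y_{\bp,i},\qquad M_N^{k,\tau}(t)=\sum_{i\le Nt}v_i^{k,\tau}\ep_i .
\]

\begin{Lem}\label{Lem:approx}
For every $t>0$, $\lim_{\tau\to0}\limsup_{N\to\infty}\E\phi\big(Y_N(t)-M_N^{k,\tau}(t)\big)=0$.
\end{Lem}
\begin{proof}
Index the monomial $\ep_i\prod_l\ep_{i-s_l}$ by $(i,\bs)$. Let $h$ be the kernel of $A(N)Y_N(t)$. The kernel of $A(N)M_N^{k,\tau}(t)$ is $1_{\{1\le i\le Nt\}}g_\tau(\bs)$, where $g_\tau=w(\bp)\prod_l|I_{p_l}|^{-1/\alpha}$ on the box $\prod_lI_{p_l}$, $\bp\in\cP_N$, and $g_\tau=0$ elsewhere. Let $\Delta$ be the difference of the two kernels. We first show that
\begin{equation}\label{eq:Delta}
\lim_{\tau\to0}\limsup_{N\to\infty}\frac{\|\Delta\|_\alpha^\alpha}{N\log N}=0.
\end{equation}

\emph{Long lags.} Put $N'=[N/\sqrt{\log N}]$, $a'=a1_{[1,N']}$ and $a''=a-a'$. Let $h'$ and $g'$ be built from $a'$, with $g'$ defined as in Theorem \ref{Thm:SRD}. Expand $h-h'$ using $a=a'+a''$. The term containing only $a''$ has $\ell^\alpha$ norm at most
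\[Nt\|a''\|_\alpha^k\le CN(N')^{1/\alpha-1}=o\big((N\log N)^{1/\alpha}\big).\]
For a term containing both filters, use Proposition \ref{Pro:young} with $q=\alpha$ and $1/r_l=1-d+\theta_l$. Take the $\theta_l$ small, with sum zero, positive for the factors $a'$ and negative for the factors $a''$. The $l$-th factor has norm $O((N')^{\theta_l})$, so the term has norm $O(N^{1/\alpha})$.

\emph{Edges.} The difference $h'(i,\bs)-1_{\{1\le i\le Nt\}}g'(\bs)$ vanishes unless $i$ is within $N'$ of $0$ or $[Nt]$. It is bounded by $CD(\bs)1_{\{s_m\le N\}}$. The sum of its $\alpha$-th powers is thus $O(N'\log N)=o(N\log N)$.

\emph{Discretization.} For large $N$, both $|g'|$ and $g_\tau$ are at most $CD(\bs)1_{\{s_m\le N\}}$, with $C$ independent of $\tau$. Fix $K$. The tuples with $s_m\le N$ and $s_m/s_1>K$ carry $D^\alpha$-mass at most $CK^{-\alpha\nu/4}\log N$. Among the others, those with $s_m\notin[2N^\tau,N^{1-\tau}]$, or with $s_{l+1}<e^{3\tau}s_l$ for some $l$, carry mass at most $(C_K\tau+o(1))\log N$. For small $\tau$, each remaining tuple lies in a box indexed by $\cP_N$. Uniformly on these tuples, $g'/G\to1$ as $N\to\infty$, because $g'$ is asymptotically a Riemann sum for $G$. Also $g_\tau/G\to1$ as $N\to\infty$ and then $\tau\to0$, by continuity of $\tilde G$. Letting $K\to\infty$ proves \eqref{eq:Delta}.

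For $\alpha=2$, \eqref{eq:Delta} proves the lemma. For $\alpha<2$, by \eqref{eq:max} it remains to bound $\sum\Phi_k(\Delta/A(N))$. Choose $1<r<r'<\alpha$ with $a\in\ell^r$. Then $\|\Delta\|_r^r=O(N^k)$, since $\|h\|_r\le Nt\|a\|_r^k$ and the other kernel has $O(N^k)$ bounded entries. Fix $b>k/(r'-r)$. By \eqref{eq:pareto}, the entries with $|\Delta|<N^{-b}$ contribute $O(N^{k-b(r'-r)})=o(1)$. The others contribute at most
\[C A(N)^{-\alpha}(\log N)^{k-1}\|\Delta\|_\alpha^\alpha\le C\|\Delta\|_\alpha^\alpha/(N\log N).\qedhere\]
\end{proof}

The next lemma is the main step.

\begin{Lem}\label{Lem:crit}
Fix $\tau$. The array $v^{k,\tau}$ is regular with parameters $(\mu_{k,\tau},\beta^k)$, where $\mu_{k,\tau}\to1$ as $\tau\to0$. It is separated from every $v^\bs$, and from $v^{k',\tau}$ for $k'\ne k$.
\end{Lem}
\begin{proof}[Proof for $\alpha=2$]
For each array $v$ in the statement, $\sqrt Nv_i$ is a multilinear form of fixed order with bounded second moment. Write $\ep=\ep'+\ep''$, where $\ep'$ is the centered version of $\ep1_{|\ep|\le K}$. Replacing $\ep$ by $\ep'$ changes the form by $O(\|\ep''\|_{L^2})$ in $L^2$, and gives a form with bounded fourth moment by Proposition \ref{Pro:max}. Hence the variables $Nv_i^2$ are uniformly integrable, and $\max_{i\le Nt}|v_i|\to0$.

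The products $Nv_iv_i'$ are also uniformly integrable, and are stationary with dependence range $o(N)$. Truncation and Chebyshev's inequality give $\sum_{i\le Nt}(v_iv_i'-\E v_iv_i')\to0$. For large $N$, distinct arrays share no monomial and are orthogonal. Finally \eqref{eq:riemann} gives $\mu_{k,\tau}=(1-2\tau)\Gamma_{k,\tau}/\Gamma_k$.
\end{proof}

\begin{proof}[Proof for $\alpha<2$]
Constants may depend on $\tau$ and $t$.

\emph{Step 1: truncated moments.} For $U=n^{-1/\alpha}(\ep_1+\dots+\ep_n)$ we have, uniformly in $n$,
\begin{equation}\label{eq:tail}
x^\alpha\PP(\pm U>x)\to(1\pm\beta)/2,\qquad x\to\infty.
\end{equation}
This is a form of Heyde's theorem \cite{He}. To check it, take any $n_j$ and $x_j\to\infty$. The sum of $[x_j^\alpha]$ independent copies of $U/x_j$ is a normalized sum of the noise. It converges to the stable law whose L\'evy measure has tails $\frac{1\pm\beta}2x^{-\alpha}$. The convergence criterion for triangular arrays \cite{Fe} then gives \eqref{eq:tail}.

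Consequently, moments of $U$ of order below $\alpha$ are bounded, and $\E[U_\pm^\alpha;|U|^\alpha\le x]=(\frac{1\pm\beta}2+o(1))\log x$. The measures
\[B\mapsto(\log x)^{-1}\E\big[U_\pm^\alpha;\ \log|U|^\alpha/\log x\in B\big]\quad\text{on }(-\infty,2]\]
therefore converge weakly to $\frac{1\pm\beta}2$ times Lebesgue measure on $[0,2]$, along any choice of $n$. Take products of $m$ such measures, evaluate them on $\{z_1+\dots+z_m\le1\}$, and sum over signs. This gives, uniformly in $\bp$,
\begin{equation}\label{eq:moment}
\E\big[(y_{\bp,i})_\pm^\alpha;\ |y_{\bp,i}|^\alpha\le x\big]=\Big(\frac{1\pm\beta^m}2+o(1)\Big)\frac{\log^mx}{m!}.
\end{equation}
The omitted event, on which some factor has $|U|^\alpha>x^2$, contributes only $O(x\cdot x^{-2})$.

\emph{Step 2: the largest value on each scale.} Put $R_\bp=e^{\tau p_m}$ and $x_\bp=N/R_\bp$, and fix $0<\eta<\tau$. We claim that, with probability tending to one,
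\begin{equation}\label{eq:cap}
|y_{\bp,i}|^\alpha\le x_\bp N^\eta\quad\text{for all }\bp\in\cP_N,\ i\le Nt.
\end{equation}
Cut $[1,Nt]$ into $O(x_\bp)$ blocks of length at most $cR_\bp$. Since $p_{l+1}\ge p_l+2$ and $p_m-p_1\le\tau^{-2}$, we can choose $c>0$ so that, for each block $T$, the sets $T-I_{p_l}$ are disjoint. The $m$ variables $\max_{i\in T}|U_{p_l,i}|$ are then independent. By Doob's inequality they have bounded moments of any order $r\in(1,\alpha)$. So \eqref{eq:cap} fails with probability at most
\[C\sum_\bp x_\bp(x_\bp N^\eta)^{-r/\alpha}\le CN^{1-(1+\eta)r/\alpha}\log N,\]
which tends to zero for $r$ close to $\alpha$. As $x_\bp N^\eta\le N^{1-\tau+\eta}$, we also obtain $\max_{i\le Nt}|v_i^{k,\tau}|\to0$.

\emph{Step 3: a law of large numbers.} For fixed $\bp$, restrict $(y_{\bp,i})_\pm^\alpha$ to the event $|y_{\bp,i}|^\alpha\le x_\bp N^{-\eta}$. The resulting sequence has dependence range $O(R_\bp)$. By \eqref{eq:moment}, its sum over $i\le Nt$ has variance at most
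\[CNR_\bp\,x_\bp N^{-\eta}\log^mN=CN^{2-\eta}\log^mN.\]
The standard deviations, summed over $\bp$, are $o(N)$. Again by \eqref{eq:moment}, the values with $x_\bp N^{-\eta}<|y_{\bp,i}|^\alpha\le x_\bp N^\eta$ have total expectation at most $(C\eta+o(1))N\log^kN$. Larger values are excluded by \eqref{eq:cap}. Compute the means by \eqref{eq:moment} and \eqref{eq:riemann}, and let $\eta\to0$. In probability,
\begin{equation}\label{eq:LLN}
\frac1{N\log^kN}\sum_{i\le Nt}\sum_{\bp\in\cP_N}\big(w(\bp)y_{\bp,i}\big)_\pm^\alpha\to t\,\frac{1\pm\beta^m}2\,\Gamma_{k,\tau}\frac{(1-\tau)^k-\tau^k}{k!}.
\end{equation}

\emph{Step 4: cross terms.} We now move the sum over $\bp$ inside the power. For real $z_1,z_2,\dots$,
\begin{equation}\label{eq:cross}
\Big|\Big(\sum_lz_l\Big)_\pm^\alpha-\sum_l(z_l)_\pm^\alpha\Big|\le C\sum_{l\ne l'}|z_lz_{l'}|^{\alpha/2},
\end{equation}
with $C$ independent of the number of terms. For two terms with $|z_2|\le|z_1|$, the left side is at most $C|z_1|^{\alpha-1}|z_2|\le C|z_1z_2|^{\alpha/2}$. The general case follows by telescoping and the subadditivity of $|\cdot|^{\alpha/2}$.

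Put $\omega=\log\log N$ and $z_{\bp,i}=w(\bp)y_{\bp,i}1_{\{|y_{\bp,i}|>\omega\}}$. Replacing $w(\bp)y_{\bp,i}$ by $z_{\bp,i}$ does not affect \eqref{eq:LLN}. It changes the vector $(\sum_\bp w(\bp)y_{\bp,i})_{i\le Nt}$ by $O(N^{1/\alpha}\omega\log N)$ in $\ell^\alpha$ norm. This is $o(A(N))$, because $k>\alpha$.

Let $\Omega_N$ be the event that all the relevant $|U_{p,i}|$ are at most $N^2$. Then $\PP(\Omega_N)\to1$. If $\bp$ and $\bp'$ have $n$ entries in common, Step 1 gives
\begin{equation}\label{eq:pair}
\E\big[|y_{\bp,i}y_{\bp',i}|^{\alpha/2};\Omega_N\big]\le C\log^nN.
\end{equation}
There are $O(\log N)$ pairs $\bp\ne\bp'$ with $n\ge1$, and for them $n\le m-1$. There are $O(\log^2N)$ pairs with $n=0$. For these, $\E|z_{\bp,i}z_{\bp',i}|^{\alpha/2}\to0$ uniformly, by independence and $\E|y_{\bp,i}|\le C$. So the right side of \eqref{eq:cross}, summed over $i\le Nt$, has expectation $o(N\log^kN)$ on $\Omega_N$.

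Hence \eqref{eq:LLN} also holds with $(\sum_\bp w(\bp)y_{\bp,i})_\pm^\alpha$ in place of the inner sum. Since $\Phi(u)\sim c_\alpha|u|^\alpha$, regularity follows, with $\mu_{k,\tau}=((1-\tau)^k-\tau^k)\Gamma_{k,\tau}/\Gamma_k$.

\emph{Step 5: separation.} We use $\Phi(|v|\wedge|v'|)\le C|vv'|^{\alpha/2}$. Let $k<k'$. The bound \eqref{eq:pair} and the counts of pairs remain valid for tuples of the two different lengths, now with $n\le k-1$. By subadditivity,
\[
\sum_{i\le Nt}\E\big[|v_i^{k,\tau}v_i^{k',\tau}|^{\alpha/2};\Omega_N\big]\le C\,\frac{\log^2N+\log^kN}{(\log N)^{(k+k')/2}}\to0.
\]
For large $N$, the variables $v_i^{k,\tau}$ and $v_i^\bs$ involve disjoint lags and are independent. Also $\E|v_i^{k,\tau}|\le C\log N/A(N)=o(N^{-1/\alpha})$ and $\E|v_i^\bs|=O(N^{-1/\alpha})$. Jensen's inequality gives $N\E|v_i^{k,\tau}v_i^\bs|^{\alpha/2}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:crit}]
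By Lemmas \ref{Lem:mart} and \ref{Lem:crit}, the processes $M_N^{k,\tau}$ converge jointly to $\mu_{k,\tau}^{1/\alpha}\Lambda_k^*$. Let $\tau\to0$ and use Lemma \ref{Lem:approx}.
\end{proof}

\subsection{Pure LRD case}
\begin{proof}[Proof of Theorem \ref{Thm:LRD}]
The normalization $A(N)$ is regularly varying with index $H=1+k(d-1+1/\alpha)>1/\alpha$. Choose $p,q,\gamma$ as in Section \ref{sec:pre}, and $\delta>0$, so that with $r=r(q)$,
\begin{equation}\label{eq:choice}
r(1-d+\delta)<1,\qquad q(1-d-\delta)>1+\gamma,\qquad p(H-\delta)>1.
\end{equation}
This is possible because the three strict inequalities hold at $p=q=\alpha$, $\gamma=\delta=0$.

We have $Y_N(t)=I_N(f_{N,t})$, where
\[
f_{N,t}(\bx)=1_{\{x_1<\dots<x_k\}}\int_0^{[Nt]/N}\prod_l\frac{a_{\lceil Nu\rceil-\lceil Nx_l\rceil}}{a_N}\,du.
\]
The $l$-th factor tends to $(u-x_l)_+^{d-1}$ for $u\ne x_l$. By Potter's bound its modulus is at most $C\rho(u-x_l)$, where $\rho(y)$ equals $0$ for $y\le0$, $y^{d-1-\delta}$ for $0<y\le1$, and $y^{d-1+\delta}$ for $y>1$.

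Put $F(\bx)=\int_0^t\prod_l\rho(u-x_l)du$ and $\rho_1=\rho\,(\rho\vee1)^{r/q-1}$. H\"older's inequality gives
\[
F(\bx)^q\le\Big(\int_0^t\prod_l(\rho(u-x_l)\vee1)^{r/k}du\Big)^{q-1}\int_0^t\prod_l\rho_1(u-x_l)^qdu.
\]
The first integral is at most $t+\int_0^1\rho^r<\infty$. The function $\rho_1^q$ equals $\rho^r$ on $(0,1]$ and $\rho^q$ on $(1,\infty)$. By \eqref{eq:choice} it is integrable against $(1+|y|)^\gamma$. Hence $\|F\|_*<\infty$. Dominated convergence, first in $u$ and then in $\bx$, gives $\|f_{N,t}-f_t\|_*\to0$. For every elementary $f$, Proposition \ref{Pro:int} now yields
\begin{equation}\label{eq:LRDapprox}
\limsup_{N\to\infty}\|Y_N(t)-I_N(f)\|_{L^p}+\|Z_{k,d}(t)-I(f)\|_{L^p}\le C\|f_t-f\|_*.
\end{equation}
The right side can be made arbitrarily small. The joint convergence follows from that of the increments of $W_N$.

For non-degeneracy, take intervals $\Delta_1<\dots<\Delta_k$ in $(0,t)$, and let $\xi_l$ be the centered version of $\sgn\Lambda(\Delta_l)$. Then $\E[I(f)\prod_l\xi_l]$ equals $\prod_l\E|\Lambda(\Delta_l)|$ times the average of $f$ over $\prod_l\Delta_l$. For elementary $f$ this follows from the independence and exchangeability of increments, and it extends by continuity. The average of $f_t$ is positive, so $I(f_t)$ is not constant.
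\end{proof}

\subsection{Mixed case}
\begin{proof}[Proof of Theorem \ref{Thm:mixed}]
Fix finitely many times, an integer $K$ and $\tau\in(0,1/4)$. Consider the arrays $v^\bs$, $\bs\subset\{1,\dots,K\}$, together with $v^{k,\tau}$ for the critical orders that occur. By Lemmas \ref{Lem:mono} and \ref{Lem:crit}, they are regular and pairwise separated. Since $M_N^\emptyset=W_N$, Lemma \ref{Lem:mart} gives
\[
\big(W_N,(M_N^\bs)_{\bs\ne\emptyset},(M_N^{k,\tau})_k\big)\FDD\big(\Lambda,(\Lambda_\bs)_{\bs\ne\emptyset},(\mu_{k,\tau}^{1/\alpha}\Lambda_k^*)_k\big).
\]
The arrays and the noise are jointly stationary in $i$. So the same convergence holds for increments over subintervals of $[-T,\infty)$, for every integer $T$.

Replace each SRD coordinate by the finite sum in \eqref{eq:finite}, each critical coordinate by $M_N^{k,\tau}(t)$, and each LRD coordinate by $I_N(f)$ with $f$ elementary. Up to $o_{\PP}(1)$, the new vector is a fixed polynomial in finitely many of these increments. It therefore converges in law.

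Now let $K\to\infty$, $\tau\to0$ and $\|f-f_t\|_*\to0$. The limit vectors converge in probability to the asserted limit. The replacement errors vanish in the iterated limit by \eqref{eq:trunc}, Lemma \ref{Lem:approx} and \eqref{eq:LRDapprox}. The approximation theorem for weak convergence \cite[Theorem 3.2]{Bi} completes the proof.
\end{proof}

\subsection{Necessity of the moment condition}
\begin{proof}[Proof of Theorem \ref{Thm:nec}]
We first show that $\liminf_{u\downarrow0}\Phi_2(u)/\Phi(u)<\infty$, by a weighting argument in the spirit of \cite{Ru,FK}. Put $\xi_i=|\ep_i|\vee1$ and $\mu=\E\xi_1^\alpha$. For $0<\delta<1-\alpha/2$, let $w(x)=x^\alpha(x^\delta\wedge c)$ on $[1,\infty)$. Choose $c\ge1$ so that $\E w(\xi_1)=2\mu$, which is possible since $\E\xi_1^{\alpha+\delta}=\infty$.

The function $w$ is submultiplicative and $w'(x)\le2w(x)/x$. The ratio $w(x)/w(y)$ is at most $(x/y)^\alpha$ for $x\le y$, and at most $(x/y)^{1+\alpha/2}$ for $x\ge y$. Hence $\int_1^\infty w'(x)\phi(y/x)dx\le Cw(y)$ for $y\ge1$, with $C$ depending only on $\alpha$. It follows that
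\[\int_1^\infty w'(x)\Phi_2(1/x)\,dx\le C\,\E w(\xi_1\xi_2)\le4C\mu^2.\]
On the other hand, for any $K>1$ and small enough $\delta$,
\[\int_K^\infty w'(x)\Phi(1/x)\,dx\ge\E w(\xi_1)-\E w(\xi_1\wedge K)\ge(2-K^\delta)\mu\ge\mu/2.\]
So $\inf_{x\ge K}\Phi_2(1/x)/\Phi(1/x)\le8C\mu$ for every $K$, as claimed.

Since $b_1(N+1)/b_1(N)\to1$, the sequence $N\Phi_2(1/b_1)$ is bounded along a subsequence. We work along it. Shift indices so that $S_{1,N}=\sum_{i=1}^N\ep_i$ and $S_{2,N}=\sum_{i=1}^N\ep_i\ep_{i-1}$. For $x\ge1$, \eqref{eq:max} gives $\PP(|S_{2,N}|>xb_1)\le C/x$ and $\limsup\PP(|S_{1,N}|>xb_1)\le Cx^{-\alpha}$.

For $1\le i<N$ write
\[S_{1,N}=\ep_i+R_{1,i},\qquad S_{2,N}=\ep_i(\ep_{i-1}+\ep_{i+1})+R_{2,i}.\]
Let $F_i$ be the event that $|\ep_{i-1}+\ep_{i+1}|>1$, and that $|R_{1,i}|$, $|R_{2,i}|$ and all $|\ep_l|$ with $1\le l\le N$, $l\ne i$, are at most $xb_1$. It is independent of $\ep_i$. By \eqref{eq:max}, $\PP(F_i)\ge\PP(|\ep_0+\ep_2|>1)-C/x$, which is bounded away from zero for large $x$. The events $F_i\cap\{|\ep_i|>2xb_1\}$ are disjoint, and on each of them both sums exceed $xb_1$ in modulus. Therefore
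\[\liminf\PP(|S_{1,N}|>xb_1,\ |S_{2,N}|>xb_1)\ge c'x^{-\alpha},\qquad c'>0.\]
For large $x$ this exceeds the bound $Cx^{-\alpha-1}$ on the product of the two probabilities. The last assertion follows, because convergence of distribution functions to a continuous limit is uniform.
\end{proof}

\subsection{Weak convergence in $D[0,1]^J$}
\begin{proof}[Proof of Theorem \ref{Thm:weak}]
It suffices to prove that each component is asymptotically equicontinuous in probability.

For an LRD component, Proposition \ref{Pro:int} gives $\|X(1)+\dots+X(n)\|_{L^p}\le CA(n)$ for large $n$. By stationarity and Potter's bound,
\[\E|Y_N(t)-Y_N(s)|^p\le C\Big(\frac{[Nt]-[Ns]}N\Big)^{p(H-\delta)},\qquad 0\le s\le t\le1.\]
The exponent exceeds one by \eqref{eq:choice}, so Kolmogorov's criterion applies to the linear interpolation.

Now let $\alpha=2$ and consider an SRD component. By \eqref{eq:trunc} and \eqref{eq:finite}, it is enough to treat each martingale $M_N^\bs$. Indeed, $R_N(t)$ consists of boundedly many of their jumps and of negligible terms near $i=0$. By \eqref{eq:max} and \eqref{eq:potter}, $\PP(|M_N^\bs(t)|>x)\le Cx^{-p}$ for $x\ge1$, with $p>1$. So these variables are uniformly integrable. As in \cite{Al}, Doob's inequality gives
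\[
\limsup_{N\to\infty}\PP\Big(\sup_{u\le\delta}|M_N^\bs(t+u)-M_N^\bs(t)|>2\eta\Big)\le\eta^{-1}\E(|\Lambda_\bs(\delta)|-\eta)_+=o(\delta).
\]
Summing over $O(1/\delta)$ intervals proves equicontinuity.

For a critical component, the proof of Lemma \ref{Lem:approx}, applied to the filter $|a|$, shows that the kernel $\sum_{n\le N}\prod_l|a_{n-i_l}|$ has squared $\ell^2$ norm $O(N\log N)$. Let $Y_N'$ be built from the bounded noise $\ep'$ used in Lemma \ref{Lem:crit}. Replacing one factor at a time and using \eqref{eq:max}, we get
\[\E\phi\Big(\sup_{t\le1}|Y_N(t)-Y_N'(t)|\Big)\le C\,\E(\ep'')^2,\]
which can be made arbitrarily small. For fixed $\ep'$, Proposition \ref{Pro:max} gives $\E|Y_N'(t)-Y_N'(s)|^4\le C(([Nt]-[Ns])/N)^2$. Kolmogorov's criterion applies again.
\end{proof}

\end{document}
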